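# Unbounded advantage of the key relay protocol over secure network coding for linearly dependent keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the key relay protocol (KRP) with secure network coding (SNC) on undirected graphs in which no edge is wiretapped. The task is to distribute *linear keys*: each user must obtain prescribed XORs of secret random bits. We construct series-parallel, hence planar, graphs with $N$ edges on which a one-shot linear KRP has rate $1$, whereas every SNC scheme has rate $O(\sqrt{\log\log N/\log N})$. The bound covers nonlinear and interactive schemes with any fixed transmission schedule, any block length, private randomness and vanishing error. For the same task, the ratio of the two capacities is $O(\log N)$ on every graph and equals $1$ on trees. Our construction uses linear dependence among the keys, and does not give an unbounded ratio for independent keys of user pairs.

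## I. Introduction

In a quantum key distribution (QKD) network, adjacent nodes share local keys. A key relay protocol (KRP) uses public discussion to turn these into keys for distant users. Secure network coding (SNC) instead has a secret channel on each edge and no public discussion.

Kato, Fujiwara and Tsurumaru [1] proved that the two become equivalent once SNC is given free public channels. They also found a network with nine user pairs and no wiretapped edge on which only the KRP succeeds. The obstruction is that the secret channels, each usable once, cannot be scheduled in any order. They asked whether a gap survives asymptotically and on which graphs it occurs, and they conjectured that plane graphs have none. Ando et al. [2] proved equivalence for two terminals and a one-symbol key, and separated the KRP from linear SNC for a key common to four terminals.

These separations concern a single use of the network. Over many uses, a scheme can pipeline its transmissions or spend part of each channel on the announcements that a KRP would make. One might therefore expect public discussion to be worth at most a constant factor. Indeed, for one common key without wiretapping, it does not change the capacity at all [3].

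We show that this expectation fails when the users need prescribed linear combinations of secret bits. As in the example of [1], no edge is wiretapped. Table I summarizes our results.

**Table I.** Ratio of KRP capacity to SNC capacity for linear keys without wiretapping, on graphs with $N$ edges.

| Graphs | Ratio | Statement |
|---|---|---|
| Trees | $1$ | Theorem 1 |
| All graphs | $O(\log N)$ | Theorem 1 |
| Certain series-parallel graphs | $\Omega\big(\sqrt{\log N/\log\log N}\big)$ | Theorem 2 |

Thus the worst-case value of public discussion for this task lies between $(\log N)^{1/2-o(1)}$ and $O(\log N)$.

Two familiar approaches cannot prove Theorem 2. Cut bounds apply to the KRP as well as to SNC. Bounds on routing do not limit SNC, since coding can beat routing in undirected networks [4], even by a logarithmic factor [5].

The closest converse is due to Cao [6], who showed that the coding capacity for $k$ unicast sessions can be smaller than the cut bound by a factor $\Omega(\sqrt{\log k})$. Like his proof, ours uses nested conditioning to add up losses at many scales. We additionally need a loss that disappears when public discussion is allowed. We obtain it from a circular dependence in the spirit of [1], measured by a dependence-balance argument of the kind introduced by Hekstra and Willems [7]. Recursive series-parallel graphs are a standard source of lower bounds in metric embedding [8]. Theorem 1 is a short application of Räcke's decomposition theorem [9].

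## II. Distribution of linear keys

### A. Motivation and examples

Suppose that $\xi_1,\xi_2,\dots$ are independent secret bits. Giving $\xi_i$ to both members of the $i$-th user pair is the task of [1]. Giving $\xi_1$ to a whole group is conference key agreement. Giving $\xi_1$, $\xi_2$ and $\xi_1+\xi_2$ to three users provides masks that sum to zero, as used in secure summation. Over fields of characteristic two, Shamir shares of a random secret [10] and Blom's key material [11] have the same form: each user obtains fixed linear functions of the secret bits.

### B. Formal definition

#### 1) Setting

Let $G=(V,E)$ be a finite connected undirected graph. Parallel edges are allowed. Vectors are over $\mathbb F_2$, and logarithms are to base $2$.

**Definition 1 (Key assignment).** A key assignment consists of an integer $w_0$ and, for each $v\in V$, a space $U_v$ of linear functionals on $\mathbb F_2^{w_0}$. For a *master vector* $\xi\in\mathbb F_2^{w_0}$, the key of $v$ is the list of values at $\xi$ of a fixed basis of $U_v$.

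Keys of *length* $\ell$ consist of $\ell$ independent copies of this structure. In that case we regard each coordinate of $\xi$ as an $\ell$-bit string.

#### 2) Protocols

Each node $v$ has finite private randomness $\Omega_v$, and these variables are mutually independent. The nodes send finitely many bits. The edge, direction and position in time of each bit are fixed in advance. Its value is an arbitrary function of what the sender knows at that time. At the end, each node computes an output.

**Definition 2 (KRP and SNC).** At block length $n$, the resources are as follows.

- In a KRP, each edge $e$ gives its two ends an independent uniform $n$-bit local key $r_e$. Any number of bits may be sent, and all of them are public.
- In an SNC scheme, each edge carries at most $n$ bits, counting both directions together. These bits are seen only by its two ends. There are no local keys and no public bits.

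#### 3) Security criteria

The adversary sees the public transcript $P$, which is empty for SNC, and nothing else.

**Definition 3 (Security and capacity).** A protocol distributes keys of length $\ell$ with error $\varepsilon$ if there is a uniform master vector $\xi$, jointly distributed with the execution, such that the following hold.

- *Soundness:* with probability at least $1-\varepsilon$, every node outputs its key for $\xi$.
- *Secrecy:* $I(\xi;P)\le\varepsilon\ell$.

A rate $R$ is achievable if there is a sequence of protocols with $\ell\to\infty$, $\varepsilon\to0$ and $\ell/n\ge R$. We write $C_{\rm KRP}$ and $C_{\rm SNC}$ for the suprema of the achievable rates.

### C. Note on chosen messages

Our SNC schemes need only produce random keys, which may originate anywhere in the network. This is the model called KRP-by-SNC in [1]. A scheme in which a sender chooses $\xi$ as its message is a special case, so our upper bounds on $C_{\rm SNC}$ apply to it too.

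## III. Main results: Relation between the two capacities

### A. The gap is at most logarithmic

**Theorem 1.** There is an absolute constant $c_0$ such that, for every graph with $|V|\ge2$ and every key assignment, in the model of Section II,
$$C_{\rm SNC}\le C_{\rm KRP}\le c_0\log|V|\cdot C_{\rm SNC}.$$
If $G$ is a tree, possibly with parallel edges, then $C_{\rm KRP}=C_{\rm SNC}$.

The proof is in Section IV.

### B. The gap is unbounded on series-parallel graphs

A two-terminal graph is *series-parallel* if it can be built from single edges by series and parallel compositions. Such graphs are planar.

**Theorem 2.** For every integer $m\ge18$, there are a series-parallel graph $G_m$ with $N$ edges, where $2^m\le N\le(5m^2)^{m^2}$, and a key assignment with the following properties in the model of Section II.

1. A linear KRP, in which each node makes one announcement, achieves $n=\ell=1$ and $\varepsilon=0$.
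2. $C_{\rm SNC}\le25/m$.

In particular, $C_{\rm KRP}/C_{\rm SNC}=\Omega\big(\sqrt{\log N/\log\log N}\big)$ on this family.

The proof is in Section V. The theorem also bounds the public bandwidth needed to close the gap.

**Corollary 1.** Take the graph and keys of Theorem 2. Suppose each edge has an $n$-bit secret channel or local key, together with a point-to-point public channel carrying $\lambda n$ bits. Then no rate above $25(\lambda+1)/m$ is achievable.

*Proof.* A secret channel carrying $(\lambda+1)n$ bits can simulate both resources. ∎

## IV. Proof of Theorem 1

Encrypting every transmission of an SNC scheme with a fresh local key bit gives a KRP, as in [1]. Hence $C_{\rm SNC}\le C_{\rm KRP}$.

For $A\subset V$, let $\partial A$ be the set of edges leaving $A$, and put
$$U_A=\sum_{v\in A}U_v,\qquad Q_A=U_A\cap U_{V\setminus A},\qquad \rho=\min_{A:\,Q_A\ne0}\frac{|\partial A|}{\dim Q_A}.$$
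If every $Q_A$ is zero, the nodes' keys are independent and both capacities are infinite. We assume otherwise.

### A. The cut bound for the KRP

Fix $A$, and let $K$ be the values at $\xi$ of a basis of $Q_A$. Each side of the cut can compute $K$ with error probability at most $\varepsilon$. The initial data of the two sides have mutual information $n|\partial A|$, and conditioning on an interactive public transcript does not increase it [12]. Secrecy and Fano's inequality give
$$\ell\dim Q_A-\varepsilon\ell\le H(K\mid P)\le n|\partial A|+o(\ell).$$
Thus $C_{\rm KRP}\le\rho$.

### B. Distributing keys along a tree

Let $T$ be a rooted tree whose node set contains $V$. For a node $a$ of $T$, let $A(a)$ be the set of elements of $V$ in its subtree.

The root draws a uniform master vector. A node $a$ holding a vector $\xi_a$ sends to each child $a'$ the values at $\xi_a$ of a basis of $Q_{A(a')}$. The child draws $\xi_{a'}$ uniformly among the vectors having those values. Each $v\in V$ outputs its key for $\xi_v$.

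To check the joint distribution, first evaluate all keys at the root's vector. Then process the tree from the top, replacing $\xi_a$ by $\xi_{a'}$ for the nodes in $A(a')$. For a uniform vector, its values on $U_A$ and on $U_{V\setminus A}$ are conditionally independent given its values on $Q_A$. Each replacement therefore redraws the keys of $A(a')$ from their correct conditional distribution given all other keys. So the joint distribution remains correct.

A tree edge inducing the cut $A$ carries $\dim Q_A\le|\partial A|/\rho$ bits per copy of the keys. If $G$ is a tree, we take $T=G$ with parallel edges merged and obtain $C_{\rm SNC}\ge\rho$.

### C. General graphs

We use the following theorem of Räcke [9]. For every connected graph with edge capacities, there is a distribution on finitely many trees with leaf set $V$, each embedded in $G$. An embedding maps tree nodes to nodes of $G$, fixes the leaves, and maps tree edges to paths between the images of their ends. If every tree edge carries a load equal to the capacity of the cut it induces, then the expected load on each edge of $G$ is at most $c_0\log|V|$ times its capacity.

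Divide the $\ell$ copies among these trees in proportion to their probabilities, and run the procedure above along the embedded paths. Each edge carries at most $(\ell/\rho)\,c_0\log|V|+o(\ell)$ bits. Hence $C_{\rm SNC}\ge\rho/(c_0\log|V|)$. ∎

## V. Proof of Theorem 2

We define the graph and the keys in Section V-A and give the KRP in Section V-B. Section V-C derives the bound on SNC from an inequality for one level of the construction. Section V-D proves that inequality.

### A. Description of the graph $G_m$ and the keys

#### 1) Blocks

Put $h=m(m-1)$. A *block* has a left terminal, a right terminal, a depth $d$, and a width $w$ divisible by $h^d$. Its other nodes are called *interior*.

A block of depth $0$ consists of $w$ parallel edges between its terminals.

A block of depth $d\ge1$ has a *center* $O$ and nodes $L_i,R_i$ for $1\le i\le m$. They are joined by blocks of depth $d-1$, called its *children*. The children have disjoint interiors and form four layers.

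| Layer | Type | Children | Width of each |
|---|---|---|---|
| 1 | outer | one from the left terminal to $L_i$, for each $i$ | $w/m$ |
| 2 | inner | one from $L_i$ to $O$, for each $(i,j)$ with $j\ne i$ | $w/h$ |
| 3 | inner | one from $O$ to $R_i$, for each $(i,j)$ with $j\ne i$ | $w/h$ |
| 4 | outer | one from $R_i$ to the right terminal, for each $i$ | $w/m$ |

In addition, $O$ is joined to each $L_i$ and each $R_i$ by $w/h$ parallel *side edges*. Each layer has total width $w$, and there are $2w/(m-1)$ side edges. *Row* $i$ consists of $L_i$, $R_i$, and the children and side edges attached to them.

The graph $G_m$ is the block of depth $h$ and width $w_0=h^h$. Each half of a block is a parallel composition of $m$ half-rows. A half-row is an outer child in series with a parallel composition of inner children and side edges. So $G_m$ is series-parallel.

By induction, a block of depth $d$ and width $w$ has between $w$ and $5^dw$ edges. This gives the stated bounds on $N$, and hence $\log N/\log\log N=O(m^2)$.

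#### 2) Data and keys

We assign to every block $\beta$ of width $w$ a *data vector* $u(\beta)$ with $w$ coordinates, and to every edge a label. The data of $G_m$ is $\xi$. At depth $0$, the edge labels are the coordinates of the data.

At larger depth, split the data $u$ into $h$ pieces $u_{ij}$, $i\ne j$, each with $w/h$ coordinates. Define
$$u_i=(u_{ij})_{j\ne i},\qquad y_i=\sum_{j\ne i}u_{ji},\qquad x_{ij}=u_{ij}+y_i.\tag{1}$$
Both outer children of row $i$ have data $u_i$. Both inner children with index $(i,j)$ have data $x_{ij}$. Both bundles of side edges in row $i$ are labeled by $y_i$.

The key of each center is the data of its block. The key of the left terminal of $G_m$ is $\xi$. Other nodes need no key.

We use three properties of this assignment.

- The edges of a block at either terminal are labeled by the coordinates of its data. This follows by induction through the outer children.
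- If $\xi$ is uniform, so is the data of each block, because $y_i$ does not involve $u_{ij}$.
- For $i\ne j$,
$$x_{ij}+x_{ji}=\sum_{k\notin\{i,j\}}(u_{ki}+u_{kj}).\tag{2}$$
Thus $x_{ij}$ and $x_{ji}$ determine each other once the $u_k$ with $k\notin\{i,j\}$ are known.

#### 3) Idea of the construction

Node $L_i$ needs $y_i$ before it can form $x_{ij}$. The center could supply $y_i$ through the side edges, but only after receiving data from the other rows, which are waiting in the same way.

There are two evident remedies. The rows can send their data to the center in advance, which doubles the traffic in an inner layer. Or the left terminal can compute $y_i$ and send it to $L_i$, which adds a fraction $1/(m-1)$ to the traffic in an outer layer.

We weight the outer layers $m$ times as heavily as the inner ones. Either remedy then costs order $1/m$ per level, while the side edges account for only order $1/m^2$. There are about $m^2$ levels. Lemma 2 below shows that no SNC scheme does substantially better than these remedies.

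### B. A KRP on $G_m$

Take $n=\ell=1$. Let $\mathcal C\subset\mathbb F_2^E$ be the space of edge labelings arising from master vectors. Let $\mathcal C_v$ be its projection onto the edges at $v$.

**Lemma 1.** If the restriction of $z\in\mathbb F_2^E$ to the edges at $v$ lies in $\mathcal C_v$ for every $v$, then $z\in\mathcal C$.

*Proof.* We show by induction on the depth that, on each block, $z$ is the labeling generated by some data vector. Depth $0$ is immediate.

At larger depth, each child has such a vector, which can be read at either of its terminals. The condition at $O$ gives a vector $u$ for which the inner children have data $x_{ij}$ and the side edges have labels $y_i$, as in (1). The conditions at $L_i$ and $R_i$ say that the adjacent outer child has data $(x_{ij}+y_i)_{j\ne i}=u_i$. Thus $z$ is generated by $u$ on the whole block. ∎

The KRP is the following.

1. Each node $v$ announces the coset of $(r_e)_{e\ni v}$ modulo $\mathcal C_v$. The announcements are forwarded to all nodes.
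2. By Lemma 1, the announcements are equivalent to the coset $r+\mathcal C$. All nodes compute its unique representative $z_0$ in a fixed complement of $\mathcal C$.
3. The vector $r+z_0$ is the labeling of a unique master vector $\xi$. Each node computes this labeling on its own edges.

The left terminal of $G_m$ reads off $\xi$, and each center computes $u_{ij}=x_{ij}+y_i$. Given the announcements, $r$ is uniform on $z_0+\mathcal C$. Hence $\xi$ is uniform and independent of the public transcript. This proves item 1 of Theorem 2.

### C. Proof that $C_{\rm SNC}\le25/m$

Fix an SNC scheme with parameters $n,\ell,\varepsilon$. Let $S_1,S_2,\dots$ be its transmitted bits, in order. The *view* of a node at time $t$ consists of its private randomness and the bits it received before $S_t$ is sent. The view of a set of nodes is the collection of their views.

#### 1) Cuts and the potential

A *cut* of a block of depth $d$ is specified by a word $\sigma\in\{1,2,3,4\}^d$. At depth $0$, it consists of all edges. For $\sigma=(q,\sigma')$, it is the union of the cuts $\sigma'$ of the children in layer $q$. We add the side edges at the $L_i$ if $q=2$, and those at the $R_i$ if $q=3$.

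By induction, a cut divides the nodes of the block into a left and a right side, and consists of exactly the edges of the block between them.

For a bit $S_t$ sent across the cut $\sigma$ of $\beta$, let $D_t(\beta,\sigma)$ consist of

- the data $u(\beta)$, and
- the views at time $t$ of the interior nodes of $\beta$ on the receiver's side.

Put $p=1/(2m+2)$. Choose the letters of $\sigma$ independently, taking each outer layer with probability $mp$ and each inner layer with probability $p$. Define
$$\Phi(\beta)=\mathbb E_\sigma\sum_{t:\,S_t\text{ crosses }\sigma}H\big(S_t\mid D_t(\beta,\sigma)\big).$$
We have $\Phi(\beta)\ge0$, and $\Phi(\beta)\le nw$ for a block of depth $0$ and width $w$.

For a child $\beta'$, let $p(\beta')$ be the probability of its layer. Let $\Omega_\beta$ be the private randomness of the interior nodes of $\beta$, and put
$$g(\beta)=I\big(u(\beta);\Omega_\beta\big),\qquad \eta=1+\varepsilon\ell w_0.$$
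The term $g(\beta)$ accounts for keys that originate inside $\beta$.

**Lemma 2 (Loss at one level).** For every block $\beta$ of positive depth and width $w$,
$$\sum_{\beta'\text{ child of }\beta}p(\beta')\Phi(\beta')-\Phi(\beta)\ \ge\ p\left(\frac{\ell w}{2}-\frac{4nw}{m-1}-2m\,g(\beta)-m\eta\right).\tag{3}$$

We prove this lemma in Section V-D.

#### 2) Summing over the levels

Give $G_m$ the weight $\pi(G_m)=1$, and give a child $\beta'$ of $\beta$ the weight $\pi(\beta')=\pi(\beta)p(\beta')$. Write $w(\beta)$ for the width of $\beta$. Each layer has the same total width as its parent, so for every $d$,
$$\sum_{\beta\text{ of depth }d}\pi(\beta)w(\beta)=w_0.\tag{4}$$

The variables $\Omega_{\beta'}$ of the children of $\beta$ are independent, and each $u(\beta')$ is a function of $u(\beta)$. Therefore
$$\sum_{\beta'}g(\beta')\le\sum_{\beta'}I\big(u(\beta);\Omega_{\beta'}\big)\le g(\beta).$$
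Since $p(\beta')\le1/2$, the weighted sum of $g$ at least halves from each level to the next. Thus
$$\sum_\beta\pi(\beta)g(\beta)\le2g(G_m)\le2\ell w_0.\tag{5}$$

Multiply (3) by $\pi(\beta)$ and sum over all blocks of depths $1,\dots,h$. The left side telescopes to
$$\sum_{\beta\text{ of depth }0}\pi(\beta)\Phi(\beta)-\Phi(G_m)\le nw_0.$$
Along a sequence with $\ell\to\infty$ and $\varepsilon\to0$, the terms containing $\eta$ sum to $o(\ell)$, because the graph is fixed. Using (4) and (5) and dividing by $pw_0$, we get
$$(2m+2)n\ \ge\ \frac{h\ell}{2}-\frac{4hn}{m-1}-4m\ell-o(\ell).$$
With $h=m(m-1)$, this becomes
$$(6m+2)n\ \ge\ \frac{m(m-9)}2\,\ell-o(\ell).$$
Hence, for $m\ge18$,
$$C_{\rm SNC}\le\frac{12m+4}{m(m-9)}\le\frac{25}{m}.$$
This proves item 2 of Theorem 2, given Lemma 2.

### D. Proof of Lemma 2

#### 1) Notation

Fix $\beta$ and write $u=u(\beta)$ and $g=g(\beta)$. Let $u_{-i}=(u_k)_{k\ne i}$ and $u_{-ij}=(u_k)_{k\notin\{i,j\}}$.

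Fix a word $\sigma'$, and cut every child of $\beta$ according to it. If $S_t$ crosses the cut of a child $\beta'$ in layer $q$, define
$$\delta_t=H\big(S_t\mid D_t(\beta',\sigma')\big)-H\big(S_t\mid D_t(\beta,(q,\sigma'))\big).$$
The first conditioning variable is a function of the second, so $\delta_t\ge0$. Let $\delta_{\rm out}$ and $\delta_{\rm in}$ be the sums of $\delta_t$ over the outer and the inner layers, respectively.

The four cuts $(q,\sigma')$ of $\beta$ define the following disjoint sets of interior nodes.

- $\Gamma$ consists of the nodes between the cuts in layers 2 and 3. It contains $O$.
- $\Pi_i$ consists of the nodes of row $i$ between the cuts in layers 1 and 2, or between those in layers 3 and 4. It contains $L_i$ and $R_i$.

No edge joins two different sets $\Pi_i$. Every edge leaving $\Gamma$ ends in some $\Pi_i$, and is a side edge or belongs to the cut of an inner child. Every other edge leaving $\Pi_i$ belongs to the cut of an outer child.

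Let $Z^t$ and $X_i^t$ be the views of $\Gamma$ and $\Pi_i$ at time $t$, and let $X_{-i}^t=(X_k^t)_{k\ne i}$. Let $T_i$ be the set of times at which a bit passes from $\Pi_i$ to $\Gamma$. We bound
$$F_i=\sum_{t\in T_i}I(S_t;u_i\mid Z^t,u_{-i})$$
from below and from above.

#### 2) Each row must supply its own data

**Lemma 3.** $F_i\ge\ell w/m-\delta_{\rm out}-2g-\eta$.

*Proof.* Consider
$$J(t)=I\big(X_i^t,u_i\,;\,X_{-i}^t\mid Z^t,u_{-i}\big).$$
Initially the views consist of independent private randomness. Hence
$$J(1)\le I(X_{-i}^1;X_i^1,Z^1,u)=I(X_{-i}^1;u\mid X_i^1,Z^1)\le g.$$
We examine how sending $S_t$ changes $J$.

(a) *The bit passes from $\Pi_k$ to $\Gamma$, with $k\ne i$.* It is a function of $X_{-i}^t$. By the chain rule, $J$ decreases by
$$I(S_t;X_i^t,u_i\mid Z^t,u_{-i})\ \ge\ I(S_t;u_i\mid Z^t,u_{-i}).$$

(b) *The bit passes from $\Pi_i$ to $\Gamma$.* It is a function of $X_i^t$, so $J$ decreases by $I(S_t;X_{-i}^t\mid Z^t,u_{-i})\ge0$.

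(c) *The bit enters some $\Pi_k$ across the cut of an outer child $\beta'$ in layer $q$.* Then $J$ increases by
$$H(S_t\mid B)-H(S_t\mid X_1^t,\dots,X_m^t,Z^t,u),$$
where $B=(X_i^t,Z^t,u)$ if $k=i$, and $B=(X_{-i}^t,Z^t,u_{-i})$ otherwise.

In both cases $B$ contains $(X_k^t,u_k)$, which determines $D_t(\beta',\sigma')$. Also, $\Gamma,\Pi_1,\dots,\Pi_m$ all lie on the receiver's side of the cut $(q,\sigma')$. So $D_t(\beta,(q,\sigma'))$ determines the conditioning in the second entropy. The increase is therefore at most $\delta_t$.

(d) *All other bits.* These stay within one of the sets, are sent from $\Gamma$, or are received outside all the sets. They leave $J$ unchanged.

Since $J$ is nonnegative at the end,
$$\sum_{k\ne i}\sum_{t\in T_k}I(S_t;u_i\mid Z^t,u_{-i})\le g+\delta_{\rm out}.\tag{6}$$

Now follow $H(u_i\mid Z^t,u_{-i})$. It starts at no less than $\ell w/m-g$, since $u$ is uniform and $I(u;Z^1)\le g$. It ends at no more than $\eta$, by Fano's inequality for the output of $O$. It changes only when a bit enters $\Gamma$, and then it decreases by $I(S_t;u_i\mid Z^t,u_{-i})$. Thus $F_i$ plus the left side of (6) is at least $\ell w/m-g-\eta$. Subtracting (6) proves the lemma. ∎

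#### 3) The prescribed values can account for only half of the data

**Lemma 4.** $\displaystyle\sum_iF_i\le\frac{\ell w}{2}+\delta_{\rm in}+\frac{2nw}{m-1}$.

*Proof.* The side edges carry at most $2nw/(m-1)$ bits, and each contributes at most $1$ to the sum.

Every other bit counted in $F_i$ enters $\Gamma$ across the cut of an inner child $\beta'$. Let $(i,j)$ be its index and $q$ its layer. The pair $(Z^t,x_{ij})$ determines $D_t(\beta',\sigma')$, and $D_t(\beta,(q,\sigma'))$ determines $(Z^t,u)$. Therefore
$$H(S_t\mid Z^t,u_{-ij},x_{ij})-H(S_t\mid Z^t,u)\le\delta_t.$$
Since $u_{-i}$ contains $u_{-ij}$, it follows that
$$\begin{aligned}
I(S_t;u_i\mid Z^t,u_{-i})&\le H(S_t\mid Z^t,u_{-ij})-H(S_t\mid Z^t,u)\\
&\le I(S_t;x_{ij}\mid Z^t,u_{-ij})+\delta_t.
\end{aligned}\tag{7}$$

Fix an unordered pair $\{i,j\}$. By (2), replacing $x_{ij}$ with $x_{ji}$ does not change the last mutual information in (7). The bits entering $\Gamma$ through the four inner children indexed by $(i,j)$ or $(j,i)$ can therefore all be charged to the single variable $x_{ij}$.

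Each such bit becomes part of $Z^{t+1}$. By the chain rule, their mutual information terms sum to at most $H(x_{ij})=\ell w/h$. There are $h/2$ unordered pairs, so summing (7) proves the lemma. ∎

#### 4) Completion of the proof

Sum Lemma 3 over $i$ and compare with Lemma 4. For every $\sigma'$, we obtain
$$m\,\delta_{\rm out}+\delta_{\rm in}\ \ge\ \frac{\ell w}{2}-\frac{2nw}{m-1}-2mg-m\eta.\tag{8}$$

The only bits counted in $\Phi(\beta)$ but not in the potentials of its children are those on its side edges. They contribute at most $2pnw/(m-1)$. By the definition of $\delta_t$,
$$\sum_{\beta'}p(\beta')\Phi(\beta')-\Phi(\beta)\ \ge\ p\,\mathbb E_{\sigma'}\big[m\,\delta_{\rm out}+\delta_{\rm in}\big]-\frac{2pnw}{m-1}.$$
Substituting (8) gives (3). This proves Lemma 2, and with it Theorem 2. ∎

## VI. Summary and outlook

For linear keys, public discussion can multiply the capacity of an undirected network by an unbounded factor, even when no edge is wiretapped. A one-shot linear KRP on a series-parallel graph already has this advantage over SNC schemes of any block length, linear or not. The advantage is at most logarithmic, and it is absent on trees.

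Two questions remain. The first is the exact worst-case order, between $\sqrt{\log N/\log\log N}$ and $\log N$.

The second is whether, without wiretapping, the ratio is also unbounded for the independent pair keys of [1]. Our proof does not settle this, and series-parallel graphs cannot show it. On those graphs, routing comes within a constant factor of the cut bound for user pairs [8], and the cut bound also limits the KRP.
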